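# On Exceptional Frequencies in Spectral Density Estimation for Homogeneous Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral density of a homogeneous random field on $Z^n$ is to be estimated from a cube of $N$ observations, given that the autocovariance is $O(|s|^{-K})$ with $K>n$. It is shown that the rate of Politis and Romano (1994) for flat-top estimators can be improved, for each fixed Gaussian field, outside a small set of frequencies. The extent of the improvement is determined exactly, for regular target rates, by a series test. If the series converges, a flat-top estimator attains the target rate outside a set of Hausdorff measure zero. If it diverges, every estimator misses the rate, for some fixed Gaussian field, on a set of full Hausdorff measure. In particular, a mean squared error of order $N^{-1+n/(2K)}(\log N)^{\gamma}$ can be guaranteed at almost every frequency if and only if $\gamma>n/(2K)$. When $K$ is unknown and exceptional sets of $d$-dimensional measure zero are allowed, a data-driven bandwidth retains these rates for all $K$ if $d>n/2$, whereas no estimator does so if $d<n/2$.

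**Keywords.** Bandwidth choice, flat-top lag-windows, Hausdorff measure, lower bounds, mean squared error, random fields.

## 1. Introduction

Consider a real, mean zero, homogeneous random field $\{X(t),t\in Z^n\}$ with autocovariance $R(s)=EX(t)X(t+s)$ and spectral density
$$f(w)=\frac1{(2\pi)^n}\sum_{s\in Z^n}R(s)e^{-i(w\cdot s)},\qquad w\in[-\pi,\pi]^n .$$
The data are the $N=T^n$ values of the field on $\{1,\dots,T\}^n$. An *estimator* is a sequence $F_T(w)$ of Borel functions of the frequency and the data, and $MSE(F_T(w))=E(F_T(w)-f(w))^2$. Writing $|s|=\max_i|s_i|$, we will work under the following weak dependence condition, in which $K>n$.

**Condition $C_1(K)$:** There is a constant $B$ such that $|R(s)|\le B(1+|s|)^{-K}$ for all $s$.

Under this condition and a standard variance bound, Theorem 1 of Politis and Romano (1994) states that a flat-top lag-window estimator has, at any frequency,
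$$MSE=O\big(N^{-1+n/(2K-n)}\big).\tag{1}$$
They noted that a counterpart of Samarov's (1977) lower bound seemed to be unavailable for random fields. Minimax bounds for fields have since been obtained; see Theorem 6.1 of Kartsioukas, Stoev and Hsing (2023). In a minimax bound, however, the unfavorable field may change with the frequency and with the sample size. Such a bound does not tell us at how many frequencies a *single* field can be hard to estimate.

In the present paper this question is answered by a zero–full law, of the kind that the theorems of Khinchin and Jarník provide in Diophantine approximation. For $0<d\le n$, put
$$\theta=\frac{n}{2K-n+d}.\tag{2}$$
One consequence of the law is that, for Gaussian fields, the rate $N^{\theta-1}(\log N)^\gamma$ can be guaranteed outside a set of $d$-dimensional Hausdorff measure zero if and only if $\gamma>\theta$. For example, if $n=2$ and $K=3$, then (1) gives $N^{-1/2}$. Up to logarithms, the best rate is $N^{-3/5}$ outside a set of zero length, and $N^{-2/3}$ outside a set of zero area.

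We also take up the data-driven choice of bandwidth, which Politis and Romano left open and for which Politis (2003) studied an empirical rule. At a fixed point, unknown smoothness generally costs a logarithmic factor; cf. Lepskii (1990), Brown and Low (1996), and Efromovich (1998). Cai and Low (2005) showed how this cost disappears when the risk is averaged over neighborhoods. In our setting the cost is governed by the dimension of the exceptional set, and the critical dimension is $n/2$.

The closest earlier work on exceptional sets concerns the convergence of Fourier and wavelet series; see Beurling (1940), Jaffard (2000), Aubry (2006), and Bayart and Heurteaux (2012). The covering argument for our upper bounds is of the type used there. Statistical lower bounds for a fixed function under integrated losses were given by Antos, Györfi and Kohler (2000) and Fraysse (2013). To our knowledge, a Hausdorff measure lower bound that applies to all estimators is new, as is the transition at $n/2$.

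Section 2 contains the definitions, Section 3 the results, and Section 4 some comments. The proofs of the theorems are in the Appendix.

## 2. Flat-top estimators and exceptional sets

Fix $c\in(0,1)$, and let $\lambda(x)=\min\{1,(1-|x|)^+/(1-c)\}$ be the flat-top pyramid. For $1\le L\le T/2$, the flat-top estimator with bandwidth $L$ is
$$\hat f_L(w)=\frac1{(2\pi)^n}\sum_s\lambda(s/L)\hat R(s)e^{-i(w\cdot s)},$$
where $\hat R(s)$ is the average of all observed products $X(t)X(t+s)$. The usual variance bound is the following; for Gaussian fields it is a consequence of $C_1(K)$.

**Condition $C_V$:** For each $w$, $Var(\hat f_L(w))=O(L^n/N)$, uniformly in $1\le L\le T/2$.

A target rate will be written as $M/N$, with $M=L_T^n$. The next condition asks that the target be regular and faster than (1).

**Condition $C_L$:** The positive sequence $L_T$ is nondecreasing, $\liminf L_{2T}/L_T>1$, and $L_T^{2K-n}/N\to0$.

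A *gauge* is a continuous nondecreasing function $h:(0,\infty)\to(0,\infty)$ such that $h(0+)=0$ and $h(r)/r^n$ is nonincreasing. The corresponding Hausdorff measure is denoted by $\mathcal H^h$, or by $\mathcal H^d$ if $h(r)=r^d$; thus $\mathcal H^n$ is a multiple of Lebesgue measure. The decisive quantity will be the series
$$S=\sum_{T=2,4,8,\dots}T^nL_T^{\,n-2K}\,h(1/L_T).\tag{3}$$

Logarithmic factors will be described by a function $\psi$ of the following kind.

**Condition $C_\psi$:** $\psi(T)\ge1$ is nondecreasing, and $\psi(T)=O((\log T)^p)$ for some $p$.

Finally, we define a data-driven bandwidth that depends on $d$ and $\psi$, but not on $K$, $B$, or the frequency. Consider the shells of lags and their energies,
$$A_k=\{s:\ c2^k<|s|<2^{k+1}\},\qquad e_k=\sum_{s\in A_k}R(s)^2 .$$
Let $T_0=\lfloor T/9\rfloor$, $I_1=\{T_0+1,\dots,2T_0\}^n$, and $I_2=\{7T_0+1,\dots,8T_0\}^n$. For $|s|\le T_0$ and $a=1,2$, put $\hat R_a(s)=T_0^{-n}\sum_{t\in I_a}X(t)X(t+s)$. An estimate of $e_k$ and a threshold are given by
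$$Q_k=\sum_{s\in A_k}\hat R_1(s)\hat R_2(s),\qquad \tau_k(T)=\frac{2^{kd}}{N\psi(T)} .$$
Let $\mathcal K_T=\{k:\exp(\sqrt{\log T})\le2^k\le T_0/2\}$, which is nonempty for large $T$. Let $\hat k$ be the largest $k\in\mathcal K_T$ with $Q_k>\tau_k(T)$, or $\min\mathcal K_T$ if there is no such $k$. The bandwidth is
$$\hat L=2^{\hat k+1}.\tag{4}$$
The rule is akin to the level-by-level thresholding of Kerkyacharian, Picard and Tribouley (1996). For $d<n$, however, the threshold lies far below the total noise variance $2^{kn}/N$ of a shell.

## 3. Performance outside exceptional sets of frequencies

The first two theorems are the two halves of the zero–full law.

**Theorem 1.** *Assume Conditions $C_1(K)$ and $C_L$, and let $h$ be a gauge for which $S<\infty$. Then, for all $w$ outside a set of $\mathcal H^h$ measure zero,*
$$Bias(\hat f_{L_T}(w))=o\big(\sqrt{M/N}\big).$$
*If Condition $C_V$ also holds, then $MSE(\hat f_{L_T}(w))=O(M/N)$ at these frequencies.*

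**Theorem 2.** *Let $K>n$, assume Condition $C_L$, and let $h$ be a gauge for which $S=\infty$. There is a probability distribution $\Pi$ on the Gaussian fields satisfying $C_1(K)$ and $1/2\le f\le3/2$ with the following property. For any estimator $F_T$, and for $\Pi$-almost every field,*
$$\mathcal H^h\Big\{w\in O:\ \limsup_{T\to\infty}\frac NM\,MSE(F_T(w))=\infty\Big\}=\mathcal H^h(O)$$
*for every open set $O\subset(-\pi,\pi)^n$.*

Note that the estimator in Theorem 2 may be nonlinear, may smooth differently at different frequencies, and may be designed with knowledge of $\Pi$. Thus, under Condition $C_L$, whatever rate any estimator can guarantee outside $\mathcal H^h$-null sets is also guaranteed by a flat-top estimator with a nonrandom bandwidth.

The fields of Theorem 2 have a simple description. The autocovariance is a sum of layers, and the layer of range $L$ repeats a modulated random pattern with period $q$, where $q^n\approx NL^{n-2K}$. This creates about $q^n$ spectral peaks of width $1/L$, each as high as the noise level. The terms of (3) measure the frequencies covered by these peaks.

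Now take $h(r)=r^d$ and $L_T=(N\psi(T))^{\theta/n}$. Condition $C_L$ then holds, and the terms of (3) equal $1/\psi(T)$. This gives the following.

**Corollary.** *Let $K>n$ and $0<d\le n$, define $\theta$ by (2), and assume Condition $C_\psi$. There exists an estimator such that, for every Gaussian field satisfying $C_1(K)$,*
$$MSE(F_T(w))=O\big(N^{\theta-1}\psi(T)^\theta\big)\quad\text{outside an }\mathcal H^d\text{-null set},\tag{5}$$
*if and only if $\sum_j1/\psi(2^j)<\infty$.*

For comparison, Parseval's identity shows that the *integrated* MSE of $\hat f_L$ for these fields is $O(L^{n-2K}+L^n/N)$, which can be made $O(N^{-1+n/(2K)})$. By the case $d=n$ of the Corollary, no estimator can guarantee this rate at almost every frequency.

The bandwidth used in the Corollary depends on $K$. The next two theorems address whether it has to.

**Theorem 3.** *Let $n/2<d\le n$, and assume Condition $C_\psi$ with $\sum_j1/\psi(2^j)<\infty$. Then the estimator $\hat f_{\hat L}$ with the bandwidth (4) satisfies (5) for every $K>n$ and every Gaussian field satisfying $C_1(K)$.*

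**Theorem 4.** *Let $0<d<n/2$, $K>n$, and $\beta>0$, and define $\theta$ by (2). Suppose that, for every Gaussian field with finitely supported autocovariance, the estimator $F_T$ has $MSE(F_T(w))=O(N^{\theta-1-\beta})$ at almost every $w$. Then there is a Gaussian field satisfying $C_1(K)$ for which*
$$\limsup_{T\to\infty}\frac{MSE(F_T(w))}{N^{\theta-1}(\log N)^{1-2\theta}}>0$$
*on a set of positive $\mathcal H^d$ measure.*

It follows that for $d<n/2$ no estimator has the property stated in Theorem 3, whichever $\psi$ satisfying $C_\psi$ is chosen. To see this, take $K$ so large that $\psi(T)^\theta=o((\log N)^{1-2\theta})$. Property (5) for the exponent $K+1$ implies the hypothesis of Theorem 4, whose conclusion contradicts (5) for the exponent $K$.

The value $n/2$ is the square root boundary of sparse signal detection; cf. Ingster (1997). At resolution $1/L$ there are about $L^n$ frequency cells, of which about $L^d$ carry a peak. Irregularly placed peaks at the noise level can be noticed collectively if $d>n/2$, but not if $d<n/2$.

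## 4. Practical comments and conclusions

**4.1. The exceptional set.** The exceptional set depends on the field, and it may contain a frequency of special interest. If $R(s)$ is a positive multiple of $|s|^{-K}$ for $s\neq0$, the bias at $w=0$ has exact order $L^{n-K}$, so the origin is exceptional in Theorem 1. The improvement is therefore relevant to estimating the spectrum as a function, rather than to estimating the variance of the sample mean.

Nor can the exceptional set be made arbitrarily thin. If $h(r)=1/\log(1/r)$ near zero, the series (3) diverges for every sequence satisfying $C_L$. Hence any such improvement on (1) fails, for some field, on a set of infinite logarithmic measure.

**4.2. Letting the bandwidth depend on the frequency.** For Gaussian fields, the loss in Theorem 4 need not exceed a power of $\log N$, as the standard argument of Lepskii (1990) shows. For $1\le2^k\le T/2$ put $\sigma_k=(\log T)^2(2^{kn}/N)^{1/2}$. At each $w$, use the smallest $k$ such that $|\hat f_{2^k}(w)-\hat f_{2^{k'}}(w)|\le4\sigma_{k'}$ for all $k'>k$.

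Under the assumptions of Theorem 1, let $L_T\le2^{k^*}<2L_T$. By (10) below, outside an $\mathcal H^h$-null set all biases with $k\ge k^*$ are eventually at most $\sigma_{k^*}$. By (6) and (7) below, with $p=\log T$, each $\hat f_{2^k}(w)$ is within $\sigma_k$ of its mean, except on an event whose probability is smaller than any power of $1/T$. That event contributes negligibly to the MSE, since the fourth moments are bounded. Off it, the selected $k$ is at most $k^*$, and the error is at most $6\sigma_{k^*}$. Hence this one estimator has $MSE=O((\log N)^4M/N)$ outside an $\mathcal H^h$-null set, for all $K$, $L_T$ and $h$ covered by Theorem 1.

**4.3. Remaining questions.** Theorems 3 and 4 do not cover $d=n/2$. For $d<n/2$ they do not identify the exact power of $\log N$ that is lost when $K$ is unknown.

## Appendix: Technical proofs

The letter $C$ denotes constants that do not depend on the sample size, the frequency, or the level of a construction. We begin with three facts about Gaussian fields. Let $\Sigma$ be the covariance matrix of the data; its operator norm satisfies $\|\Sigma\|\le\sum_s|R(s)|$.

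First, $Var(X'AX)\le2\|\Sigma\|^2\|A\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Hence, for real coefficients $a(s)$,
$$Var\Big(\sum_{|s|\le T/2}a(s)\hat R(s)\Big)\le\frac CN\sum_sa(s)^2.\tag{6}$$
This gives Condition $C_V$. The same bound holds for $\hat R_1$ and $\hat R_2$ on $|s|\le T_0$.

Second, a polynomial $Y$ of degree at most $m$ in Gaussian variables satisfies
$$\|Y\|_p\le(p-1)^{m/2}\|Y\|_2,\qquad p\ge2;\tag{7}$$
see Janson (1997, Theorem 5.10).

Third, let $P_f$ denote the law of the data. If $f$ and $\tilde f$ take values in $[1/2,3/2]$, the total variation distance satisfies
$$TV(P_f,P_{\tilde f})^2\le CN\int(f-\tilde f)^2.\tag{8}$$
Indeed, the eigenvalues of both covariance matrices lie in $(2\pi)^n[1/2,3/2]$. The Kullback–Leibler divergence is therefore at most $C\|\Sigma-\tilde\Sigma\|_F^2\le CN\sum_s(R(s)-\tilde R(s))^2$, and Pinsker's inequality applies.

**PROOF OF THEOREM 1.** Let $\nu(x)=|x|/(1-c)$ if $c<|x|<1$, and $\nu(x)=0$ otherwise. Then $1-\lambda(s/L)=\int_L^\infty\nu(s/t)\,dt/t$. For $k\ge0$, define $U_k\ge0$ by
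$$U_k(w)^2=\int_{2^k}^{2^{k+1}}\Big|\sum_s\nu(s/t)R(s)e^{-i(w\cdot s)}\Big|^2\frac{dt}t .$$
Since $\hat R$ is unbiased, the bias of $\hat f_L(w)$ is $b_L(w)=(2\pi)^{-n}\sum_s(\lambda(s/L)-1)R(s)e^{-i(w\cdot s)}$. By the Cauchy–Schwarz inequality,
$$\sup_{L\ge2^i}|b_L(w)|\le\sum_{k\ge i}U_k(w).\tag{9}$$

The function $p=U_k^2$ is a nonnegative trigonometric polynomial of degree at most $2^{k+2}$ in each variable, and $\int p\le Ce_k$. Divide $[-\pi,\pi]^n$ into cubes $Q$ of side $r=2\pi2^{-k}$. The fundamental theorem of calculus, applied in each variable, gives
$$\sup_Qp\le\sum_{\alpha\in\{0,1\}^n}r^{\alpha_1+\dots+\alpha_n-n}\int_Q|\partial^\alpha p| .$$
Summing over $Q$ and using Bernstein's inequality in $L^1$, we obtain $\sum_Q\sup_Qp\le C2^{kn}e_k$. Consequently:

$(*)$ *For every $y>0$, the set $\{U_k>y\}$ is covered by at most $C2^{kn}e_k/y^2$ cubes of side $2\pi2^{-k}$.*

Fix $\eta>0$. For $T=2^j$ with $j$ large, put $L=L_T$, $i=\lfloor\log_2L\rfloor$, $\delta_j^2=L^n/N$, and
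$$\mathcal B_j=\bigcup_{k\ge i}\big\{U_k>\eta\,\delta_j2^{-(k-i)(K-n)/2}\big\}.$$
Condition $C_1(K)$ gives $e_k\le C2^{k(n-2K)}$. By $(*)$, the set $\mathcal B_j$ has a cover by cubes for which the sum of $h(\text{diameter})$ is at most
$$\frac{C\,h(1/L)}{\eta^2\delta_j^2}\sum_{k\ge i}2^{-2k(K-n)}2^{(k-i)(K-n)}\le\frac C{\eta^2}\,NL^{n-2K}h(1/L).$$
These bounds are summable in $j$, so $\mathcal H^h(\limsup_j\mathcal B_j)=0$.

If $2^j\le T<2^{j+1}$, then $L_T\ge L_{2^j}$ and $M/N\ge2^{-n}\delta_j^2$. Using (9) and letting $\eta\to0$ along a sequence, we conclude that outside an $\mathcal H^h$-null set,
$$\sup_{L\ge L_T}|b_L(w)|=o\big(\sqrt{M/N}\big).\tag{10}$$
Both assertions follow. **Q.E.D.**

**PROOF OF THEOREM 2.** Two results from geometric measure theory will be used.

(a) *The mass transference principle* (Beresnevich and Velani (2006, Theorem 2)). Let $B(x_i,r_i)$ be balls in $R^n$ with $r_i\to0$, and let $h$ be a gauge. If $\limsup_iB(x_i,h(r_i)^{1/n})$ has full Lebesgue measure, then $\mathcal H^h(O\cap\limsup_iB(x_i,r_i))=\mathcal H^h(O)$ for every ball $O$.

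(b) If $h$ is a gauge, $W\subset R^n$ is Borel, and $y<\mathcal H^h(W)$, then $W$ has a compact subset $W'$ with $y<\mathcal H^h(W')<\infty$ (Howroyd (1995)).

*The scales.* Put $N_j=2^{jn}$ and $\ell_j=g_jL_{2^j}$. Here $g_j\ge1$ increases to infinity so slowly that
$$J_j=N_j\ell_j^{\,n-2K}\to\infty\qquad\text{and}\qquad\sum_jJ_jh(1/\ell_j)=\infty .$$
This is possible by Condition $C_L$, because $J_jh(1/\ell_j)$ is at least $g_j^{-2K}$ times the $j$th term of (3). After discarding finitely many $j$, we have $\ell_j\ge4$, $J_j\ge1$, and $\inf_j\ell_{j+1}/\ell_j>1$. Let $q_j=\lfloor J_j^{1/n}\rfloor$ and $D_j=\{1,\dots,\lfloor\ell_j\rfloor\}^n$.

Since $\cos^2x+\cos^22x\ge7/16$, pairing $s$ with $2s$ gives $\sum_{s\in D_j}\cos^2(w_0\cdot s)\ge\frac7{32}\lfloor\ell_j/2\rfloor^n$ for every $w_0$. Hence there are constants $\gamma_0,\gamma_1>0$, depending only on $n$, such that
$$\sum_{s\in D_j}\cos(w_0\cdot s)\cos(w\cdot s)\ge\gamma_1\ell_j^n\qquad\text{whenever }|w-w_0|\le\gamma_0/\ell_j.\tag{11}$$

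*The frequencies.* Given $z_j\in R^n$, let $W_j$ be the union of the balls of radius $\gamma_0/\ell_j$ centered at the points $z_j+2\pi k/q_j$, $k\in Z^n$, that lie in $[-j,j]^n$. Put $W=\limsup_jW_j$.

Suppose for a moment that the $z_j$ are independent and uniform on $[0,2\pi]^n$, and change the radii to $h(\gamma_0/\ell_j)^{1/n}$. For large $j$, a given point is then covered at level $j$ with probability at least $C^{-1}\min\{1,J_jh(1/\ell_j)\}$. These probabilities have a divergent sum. By the Borel–Cantelli lemma and Fubini's theorem, the $z_j$ can be fixed so that almost every point is covered infinitely often. For this choice, (a) gives
$$\mathcal H^h(W\cap O)=\mathcal H^h(O)\quad\text{for every ball }O.\tag{12}$$

*The fields.* Let $\xi_j(a)$, $a\in(Z/q_jZ)^n$, be complex random variables. All their real and imaginary parts are independent, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Denote their joint law by $\Pi$, and set
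$$f_\xi(u)=1+b\sum_j\ell_j^{-K}\sum_{s\in D_j}\mathrm{Re}\big(\xi_j(s\bmod q_j)\,e^{i(z_j\cdot s)}\big)\cos(u\cdot s).$$
Since $\sum_j\ell_j^{n-K}<\infty$, we have $1/2\le f_\xi\le3/2$ if $b>0$ is small. For $s\ne0$, $|R(s)|\le C\sum_{j:\ell_j\ge|s|}\ell_j^{-K}\le C|s|^{-K}$. Thus every $f_\xi$ is the spectral density of a Gaussian field satisfying $C_1(K)$.

The square root of the density $\cos^2(\pi x/2)$, extended by zero, has a derivative of $L^2$ norm $\pi/2$. Squared Hellinger distances are subadditive over products. Therefore, translating finitely many coordinates by a vector of Euclidean length $t$ changes $\Pi$ by at most $2t$ in total variation.

*One frequency at one level.* Let $w\in W_j$, and let $w_0=z_j+2\pi k/q_j$ be the center of a ball of $W_j$ containing $w$. Define a direction $v$, supported on the coordinates of level $j$, by
$$v(a)=J_j^{-1/2}e^{2\pi i(k\cdot a)/q_j}.$$
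Its length is at most one, and
$$f_{\xi+tv}(u)-f_\xi(u)=bt\,(N_j\ell_j^n)^{-1/2}\sum_{s\in D_j}\cos(w_0\cdot s)\cos(u\cdot s).$$
Put $\Delta_j=(\ell_j^n/N_j)^{1/2}$, and suppose that $0\le t\le1$ and that both $\xi$ and $\xi+tv$ lie in the support of $\Pi$. By (11), the two spectral densities differ at $w$ by at least $b\gamma_1t\Delta_j$. By (8), the two laws of the data at $T=2^j$ are within $Cb$ in total variation. We take $b$ so small that $Cb\le1/4$.

Let $\eta_j=g_j^{-n/4}$, and let $G_j$ be the set of $\xi$ in the support of $\Pi$ for which $MSE(F_{2^j}(w))\le\eta_j^2\Delta_j^2$. For $\xi\in G_j$, the estimate lies within $2\eta_j\Delta_j$ of $f_\xi(w)$ with probability at least $3/4$. If $\xi+tv$ also belongs to $G_j$, the two corresponding events must intersect, and hence $b\gamma_1t\le4\eta_j$.

Put $t_j=5\eta_j/(b\gamma_1)$ and $m=\lfloor t_j^{-1/2}\rfloor$. For large $j$, the sets $G_j-it_jv$, $0\le i<m$, are therefore disjoint. Each has $\Pi$-measure at least $\Pi(G_j)-2mt_j$, so that
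$$\Pi(G_j)\le\frac1m+2mt_j\le C\sqrt{\eta_j}.\tag{13}$$

*Conclusion.* Outside $G_j$ we have $(N/M)\,MSE(F_T(w))>g_j^{n/2}$ at $T=2^j$. If $w\in W$, then (13) applies for infinitely many $j$. By Fatou's lemma,
$$\limsup_{T\to\infty}\frac NM\,MSE(F_T(w))=\infty\tag{14}$$
for $\Pi$-almost every $\xi$.

The MSE is jointly measurable in $(w,\xi)$. Thus, if $W'\subset W\cap(-\pi,\pi)^n$ is a Borel set of finite $\mathcal H^h$ measure, Fubini's theorem shows that, for almost every $\xi$, (14) holds $\mathcal H^h$-almost everywhere on $W'$.

If balls have finite $\mathcal H^h$ measure, take $W'=W\cap(-\pi,\pi)^n$ and use (12). Otherwise every ball has infinite measure. In that case, by (12) and (b), each ball in $(-\pi,\pi)^n$ with rational center and radius contains a sequence of such sets $W'$ whose measures tend to infinity. Only countably many sets are involved, and the theorem follows. **Q.E.D.**

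**PROOF OF THEOREM 3.** We first show that, for $k\in\mathcal K_T$,
$$E(Q_k-e_k)^2\le C\Big(\frac{e_k}N+\frac{2^{kn}}{N^2}\Big).\tag{15}$$
With $\zeta_a=\hat R_a-R$, we have $Q_k-e_k=\sum_{A_k}R\,(\zeta_1+\zeta_2)+\sum_{A_k}\zeta_1\zeta_2$. By (6), the first sum has second moment at most $Ce_k/N$. Also by (6), the covariance matrix $\Gamma_a$ of $(\zeta_a(s))_{s\in A_k}$ has operator norm at most $C/N$.

Each $\hat R_a(s)$ is a quadratic form whose symmetric matrix has operator norm at most $T_0^{-n}$. It involves only sites in $\{1,\dots,3T_0\}^n$ if $a=1$, and only sites in $\{6T_0+1,\dots,9T_0\}^n$ if $a=2$. The block $\Sigma_{12}$ of $\Sigma$ that connects these two cubes satisfies $\|\Sigma_{12}\|_F^2\le CN^2T^{-2K}\le C$.

The joint cumulant of $m$ Gaussian quadratic forms with symmetric matrices $H_1,\dots,H_m$ is $2^{m-1}$ times the sum of $\mathrm{tr}(H_1\Sigma\cdots H_m\Sigma)$ over the $(m-1)!$ cyclic orders of the matrices. If forms from both cubes occur, each trace contains at least two factors $\Sigma_{12}$ or $\Sigma_{21}$, and so is $O(N^{-m})$. Expanding fourth moments in cumulants of orders two and four now gives
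$$E\Big(\sum_{A_k}\zeta_1\zeta_2\Big)^2\le\mathrm{tr}(\Gamma_1\Gamma_2)+C\frac{2^{2kn}}{N^4}\le C\frac{2^{kn}}{N^2},$$
which proves (15).

Because $d>n/2$ and $2^k\ge\exp(\sqrt{\log T})$, inequality (15) and Condition $C_\psi$ imply
$$\|Q_k-e_k\|_2\le Ce^{-\gamma\sqrt{\log T}}(e_k+\tau_k)$$
for some $\gamma>0$. Apply (7) with $p=\log T$, and then Markov's inequality. It follows that the event
$$\Omega_T=\{|Q_k-e_k|\le(e_k+\tau_k)/3\ \text{ for all }k\in\mathcal K_T\}$$
fails with probability smaller than any power of $1/T$. There are $O(\log T)$ candidate estimators, and their fourth moments are bounded by (6) and (7). Hence the complement of $\Omega_T$ contributes $O(1/N)$ to the MSE.

On $\Omega_T$, $Q_k>\tau_k$ implies $e_k>\tau_k/2$, and $Q_k\le\tau_k$ implies $e_k\le2\tau_k$. Let $L_T=(N\psi(T))^{\theta/n}$. Condition $C_1(K)$ gives
$$e_k\le C2^{k(n-2K)}=C\tau_k\,(L_T/2^k)^{2K-n+d}.$$
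Moreover, $\exp(\sqrt{\log T})=o(L_T)$ and $L_T=o(T)$. So, on $\Omega_T$ and for large $T$,
$$\hat L\le CL_T,\qquad\text{and}\qquad e_k\le2\tau_k(T)\ \text{ for all }k>\hat k.\tag{16}$$

Write $\hat f_{\hat L}-f=(\hat f_{\hat L}-f-b_{\hat L})+b_{\hat L}$. On $\Omega_T$, the first term contributes to the second moment at most the sum of $Var(\hat f_{2^k}(w))$ over $2^k\le CL_T$. This sum is $O(L_T^n/N)$.

For the second term, let $\mathcal G_j=\{k\ge0:e_k\le2\tau_k(2^j)\}$. If $2^j\le T<2^{j+1}$, then (9) and (16) give the nonrandom bound
$$|b_{\hat L}(w)|\le\sum_{k\in\mathcal G_j}U_k(w)\quad\text{on }\Omega_T .$$
Put $L=L_{2^j}$, $\delta_j^2=L^n2^{-jn}$, and $x_k=\min\{2^k/L,\,L/2^k\}$. For $k\in\mathcal G_j$, the two available bounds on $e_k$ yield
$$2^{k(n-d)}e_k\le\frac{C\delta_j^2}{\psi(2^j)}\min\big\{(2^k/L)^n,\ (L/2^k)^{2K-2n+d}\big\}\le\frac{C\delta_j^2x_k^d}{\psi(2^j)} .$$
By $(*)$, the set $\bigcup_{k\in\mathcal G_j}\{U_k>\delta_jx_k^{d/4}\}$ has a cover for which the $d$th powers of the diameters sum to at most $C\sum_kx_k^{d/2}/\psi(2^j)\le C/\psi(2^j)$. This is summable in $j$.

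Outside an $\mathcal H^d$-null set we therefore have $\sum_{k\in\mathcal G_j}U_k(w)\le C\delta_j$ for all large $j$. At such frequencies the MSE is $O(L_T^n/N)$, which is (5). **Q.E.D.**

**PROOF OF THEOREM 4.** We construct a random Cantor set together with a random spectral density that has peaks on it. The construction uses nonrandom powers of two $1=\ell_0<\ell_1<\cdots$, each chosen sufficiently large given the preceding ones.

*The Cantor set.* Stage 0 consists of the cube $[1,2]^n$, and $J_0=1$. Suppose that stage $j-1$ consists of $J_{j-1}$ cubes of side $1/\ell_{j-1}$. Divide them into dyadic cubes, called *strata*, of a common side $\rho_j$, chosen so that their number
$$J_j=J_{j-1}(\rho_j\ell_{j-1})^{-n}$$
lies in $[\ell_j^d,2^n\ell_j^d)$. For large $\ell_j$ this is possible with $1/\ell_j\le\rho_j\le1/\ell_{j-1}$. Divide each stratum into $m_j=(\rho_j\ell_j)^n$ cubes of side $1/\ell_j$, and select one of them uniformly, independently for different strata. The selected cubes form stage $j$.

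Let $\mu$ be the law of the limit point of a nested sequence of selected cubes, where each cube is chosen uniformly among the selected cubes in its predecessor. A cube of side $r\in[1/\ell_j,1/\ell_{j-1})$ meets at most $(r/\rho_j+2)^n$ strata. Its $\mu$-measure is therefore at most
$$\frac C{J_j}+\frac{C(r\ell_{j-1})^n}{J_{j-1}}\le Cr^d .$$
Hence a set of positive $\mu$-measure has positive $\mathcal H^d$ measure.

*The spectral density.* Let $\chi$ be a smooth, even, nonnegative function, supported on $|x|\le1/n$, with integral one. At stage $j$ write $\ell=\ell_j$ and
$$\kappa(x)=\ell^{-n}\sum_s\chi(s/\ell)\cos(x\cdot s),\qquad p_u(x)=\kappa(x-u)+\kappa(x+u).$$
By Poisson summation,
$$|\kappa(x)|\le C(1+\ell\|x\|)^{-2n-2},\tag{17}$$
where $\|x\|$ is the distance from $x$ to $2\pi Z^n$. For large $\ell$, we also have $\kappa(x)\ge1/2$ when $|x|\le1/\ell$. It follows that $p_u(w)\ge1/3$ whenever $u,w\in[1,2]^n$ and $|w-u|\le1/\ell$.

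Let $T_j$ be the least integer with $N_j=T_j^n\ge\ell^{2K-n+d}(\log\ell)^2$; then $T_j\ge\ell$. With a small constant $a\in(0,1)$, to be fixed below, put
$$\delta_j^2=\frac{a\,\ell^n\log\ell}{N_j}\asymp N_j^{\theta-1}(\log N_j)^{1-2\theta}.\tag{18}$$
Let $u_1,\dots,u_{J_j}$ be the centers of the selected cubes, and let $\varepsilon_i$ be independent random signs. Define
$$\phi_j=\delta_j\sum_i\varepsilon_ip_{u_i},\qquad f_j=1+\phi_1+\dots+\phi_j,\qquad f=\lim_j f_j .$$

The centers are distinct points of a grid of mesh $1/\ell$, so (17) gives $\sup|\phi_j|\le C\delta_j$. This bound tends to zero as $\ell_j\to\infty$. In view of (8), if the $\ell_j$ grow fast enough, then for every outcome all $f_j$ and $f$ lie in $[1/2,3/2]$, and
$$\sup|f-f_j|\le\delta_j/12,\qquad TV(P_f,P_{f_j})\le1/20\ \text{ at }T=T_j.\tag{19}$$

The Fourier coefficient of $\phi_j$ at $s$ is $2\delta_j\ell^{-n}\chi(s/\ell)\sum_i\varepsilon_i\cos(u_i\cdot s)$. By Hoeffding's inequality, except with probability $O(1/\ell)$, all these coefficients are bounded in absolute value by
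$$C\delta_j\ell^{-n}(J_j\log\ell)^{1/2}\le C\ell^{-K}.$$
They vanish for $|s|>\ell$. We may therefore arrange that $f$ satisfies $C_1(K)$ with probability at least $9/10$.

*A random frequency.* Given the construction, draw $w$ from $\mu$. Conditionally on the first $j$ stages, $w$ is uniform on the cubes of stage $j$, since at each later stage all subcubes are equally likely.

Thus, given the first $j-1$ stages, the pair consisting of $w$ and stage $j$ can be generated as follows. Draw $w$ uniformly from the cubes of stage $j-1$. In the stratum of $w$, select the cube that contains $w$. Draw the other selections and all the signs independently.

Fix the first $j-1$ stages and $w$. Let $P_0$ be the law of the data at $T=T_j$ under $f_{j-1}$, and let $\bar P$ be the average of $P_{f_j}$ over the remaining choices. We claim that there is a constant $C_*$, independent of $j$ and $a$, such that
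$$\int\Big(\frac{d\bar P}{dP_0}\Big)^2dP_0\le\ell^{C_*a}\exp\big(\ell^{C_*a}J_j/m_j\big).\tag{20}$$

The autocovariances involved vanish for $|s|>\ell$. The data are therefore distributed as part of a periodic Gaussian field on $(Z/(2T+1)Z)^n$, and it suffices to prove (20) when this whole field is observed. Its covariance matrices are diagonal in a common basis. Their eigenvalues are $(2\pi)^n$ times the values of the spectral density at the Fourier frequencies $x$.

Let $\phi$ and $\phi'$ be conditionally independent copies of $\phi_j$, with centers $u_i$ and $u'_i$. A Gaussian integration shows that the second moment for the periodic field equals
$$E\prod_x\Big(1-\frac{\phi(x)\phi'(x)}{f_{j-1}(x)^2}\Big)^{-1/2}\le E\exp\Big(4\sum_x|\phi(x)\phi'(x)|\Big),$$
where the inequality holds once $\delta_j$ is small. By (17), for $u,u'\in[1,2]^n$,
$$\sum_x|p_u(x)p_{u'}(x)|\le C\,\frac{N_j}{\ell^n}\,(1+\ell|u-u'|)^{-n-1}.$$
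The exponent is thus at most $C_*a(\log\ell)\sum_iV(u_i)$, where
$$V(u)=\frac{\sum_{i'}(1+\ell|u-u'_{i'}|)^{-n-1}}{\sum_{z\in Z^n}(1+|z|)^{-n-1}} .$$
On the grid of possible centers we have $0\le V\le1$, and the sum of $V$ over this grid is at most $J_j$.

Now condition on $\phi'$. The stratum of $w$ contributes a factor of at most $\ell^{C_*a}$. In each of the other strata, $u_i$ is uniform on $m_j$ points, independently of the rest, and $\ell^{C_*aV}\le1+\ell^{C_*a}V$. Multiplying the expectations gives (20).

Observe that $J_j/m_j=J_j^2\ell_{j-1}^n/(J_{j-1}\ell^n)$, which is $O(\ell^{2d-n})$ as $\ell\to\infty$ with the earlier stages fixed. Since $d<n/2$, we may fix $a$ so that $C_*a<\min\{n-2d,\ \beta/2\}$. The right side of (20) is then at most $2\ell^{C_*a}$ for large $\ell$.

*The estimator misses the peak.* Let $\mathcal Z$ be the event that $|F_{T_j}(w)-f_{j-1}(w)|>\delta_j/6$. There are finitely many possibilities for $f_{j-1}$, and each has finitely supported autocovariance. By the hypothesis, (18) and Markov's inequality, $P_0(\mathcal Z)\le\ell^{-\beta/2}$ for all $w$ outside a set whose Lebesgue measure tends to zero as $\ell\to\infty$. For these $w$, the Cauchy–Schwarz inequality, used as in Brown and Low (1996), gives
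$$\bar P(\mathcal Z)\le\big(2\ell^{C_*a-\beta/2}\big)^{1/2}\to0 .$$
Choose $\ell_j$ so large that, with the data drawn from $P_{f_j}$, the overall probability of $\mathcal Z$ is at most $1/20$. By (19), it is at most $1/10$ with the data drawn from $P_f$.

By the symmetry of the sign attached to the cube of $w$, we have $|\phi_j(w)|\ge\delta_j/3$ with probability at least $1/2$. If this occurs and $\mathcal Z$ does not, then by (19),
$$|F_{T_j}(w)-f(w)|\ge\frac{\delta_j}3-\frac{\delta_j}6-\frac{\delta_j}{12}=\frac{\delta_j}{12}.$$
An error of this size thus has probability at least $2/5$, over the construction, the frequency and the data. Hence, with probability at least $1/5$ over the construction and the frequency, its conditional probability is at least $1/5$, and then
$$MSE(F_{T_j}(w))\ge\delta_j^2/720.\tag{21}$$

By Fatou's lemma, (21) holds for infinitely many $j$ with probability at least $1/5$. Condition $C_1(K)$ fails with probability at most $1/10$. So there is an outcome of the construction for which $C_1(K)$ holds, and for which (21) holds infinitely often on a set of positive $\mu$-measure. That set has positive $\mathcal H^d$ measure, and (18) completes the proof. **Q.E.D.**

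## References

[1] Antos, A., Györfi, L. and Kohler, M. (2000), Lower bounds on the rate of convergence of nonparametric regression estimates, *J. Statist. Plann. Inference*, 83, 91-100.

[2] Aubry, J.-M. (2006), On the rate of pointwise divergence of Fourier and wavelet series in $L^p$, *J. Approx. Theory*, 138, 97-111.

[3] Bayart, F. and Heurteaux, Y. (2012), Multifractal analysis of the divergence of Fourier series, *Ann. Sci. École Norm. Sup.*, 45, 927-946.

[4] Beresnevich, V. and Velani, S. (2006), A mass transference principle and the Duffin–Schaeffer conjecture for Hausdorff measures, *Ann. of Math.*, 164, 971-992.

[5] Beurling, A. (1940), Ensembles exceptionnels, *Acta Math.*, 72, 1-13.

[6] Brown, L.D. and Low, M.G. (1996), A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, 24, 2524-2535.

[7] Cai, T.T. and Low, M.G. (2005), Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation, *Ann. Statist.*, 33, 184-213.

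[8] Efromovich, S. (1998), Data-driven efficient estimation of the spectral density, *J. Amer. Statist. Assoc.*, 93, 762-769.

[9] Fraysse, A. (2013), Why minimax is not that pessimistic, *ESAIM Probab. Stat.*, 17, 472-484.

[10] Howroyd, J.D. (1995), On dimension and on the existence of sets of finite positive Hausdorff measure, *Proc. London Math. Soc.*, 70, 581-604.

[11] Ingster, Yu.I. (1997), Some problems of hypothesis testing leading to infinitely divisible distributions, *Math. Methods Statist.*, 6, 47-69.

[12] Jaffard, S. (2000), On lacunary wavelet series, *Ann. Appl. Probab.*, 10, 313-329.

[13] Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press.

[14] Kartsioukas, R., Stoev, S. and Hsing, T. (2023), Spectral density estimation of function-valued spatial processes, arXiv:2302.02247.

[15] Kerkyacharian, G., Picard, D. and Tribouley, K. (1996), $L^p$ adaptive density estimation, *Bernoulli*, 2, 229-247.

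[16] Lepskii, O.V. (1990), On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.*, 35, 454-466.

[17] Politis, D.N. (2003), Adaptive bandwidth choice, *J. Nonparametr. Statist.*, 15, 517-533.

[18] Politis, D.N. and Romano, J.P. (1994), On flat-top kernel spectral density estimators for homogeneous random fields, Technical Report No. 94-14, Department of Statistics, Purdue University.

[19] Samarov, A. (1977), Lower bound for risk of spectral density estimates, *Problems of Info. Transm.*, 13, 48-51.
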